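# Sharp Bayesian Regret for Combinatorial Bandits with Strictly Positive Triggering Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Word of mouth, background sensing and probe traffic all give a network operator occasional feedback on options it did not choose. Hüyük and Tekin showed that if each of $m$ base arms is triggered with probability at least $p^*>0$ in every round, then Combinatorial Thompson Sampling (CTS) has bounded regret in every fixed environment. Their Bayesian regret bounds, however, grow as $\sqrt{T\log T}$. We determine how far these bounds can be improved in this setting, for Bernoulli outcomes and the same uniform prior. Unless one action is always optimal, every policy has Bayesian regret $\Omega(\log T)$. For monotone rewards with Lipschitz constant $B$, the worst-case coefficient of $\log T$ is exactly $mB/(4p^*)$ for CTS and exactly $mB/(8p^*)$ for the best policy. Under triggering probability modulated Lipschitz continuity, it is exactly $(mB/4)\log(e/p^*)$ for CTS. No policy can lower this last value by more than a factor of two, and the possible gain vanishes in relative terms as $p^*\to0$.

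## I. Introduction

How much does an advertiser gain when customers occasionally rate items it never advertised? How much does a base station gain from sensing unallocated channels now and then? Can such feedback make the cost of learning finite? These questions fit the combinatorial multi-armed bandit with probabilistically triggered arms (CMAB-PTA) [2], in the case where every base arm is triggered with probability at least $p^*$ whatever the learner selects.

Hüyük and Tekin [1] gave two kinds of guarantees for CTS that apply to this case. Averaged over a uniform prior, the regret is $O(mB\sqrt{T\log T/p^*})$ for Lipschitz rewards and $O(mB\sqrt{T\log T})$ under triggering probability modulated (TPM) Lipschitz continuity. In a fixed environment, the regret is bounded in $T$ and is $O((1/p^*)\log(1/p^*))$. They noted that the known lower bound is only of order $\log(1/p^*)$, and suggested that reaching it might require TPM continuity.

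This leaves two questions about the Bayesian regret. The first is whether it can also be bounded in $T$. The second is how it depends on $p^*$ under each continuity assumption. We show that it grows as $\log T$ in every nontrivial instance, and that the dependence on $p^*$ is $1/p^*$ without TPM continuity and $\log(e/p^*)$ with it. For CTS we find the exact worst-case constants. They are linear in $m$ and do not involve the number or the size of the super arms.

The proofs rest on one observation. To leading order, the Bayesian regret is an integral over environments in which two super arms tie. In these environments, on a suitable clock, the posterior probability that a given one of the two is better is uniformly distributed, *whatever the policy*. This yields both the upper bound for CTS and the lower bound for all policies. With one base arm it also identifies an asymptotically optimal policy, and shows that CTS is strictly worse.

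Section II reviews earlier work, Section III sets up the problem, and Section IV gives applications. Section V states the results, Sections VI–IX prove them, and Section X concludes.

## II. Related Work

CMAB-PTA was introduced in [2]. Wang and Chen [3] proposed the TPM condition and proved that, without it, a factor $1/p^*$ is unavoidable in gap-dependent regret. Gap-dependent bounds for CTS appear in [4], [5] without triggering and in [1], [6] with it. All of them contain high powers of the inverse gap, which are not integrable against the prior. Zhang and Combes [7] showed that CTS really can have such large regret. Our upper bounds therefore do not follow by averaging these results.

Bounded regret under positive triggering probabilities was first proved in [8]. For ordinary bandits with free observations, Degenne, Garcelon and Perchet [9] established the $\log(1/p^*)$ dependence up to constants and lower-order terms. Both papers fix the environment.

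For Bayesian regret, [1] follows the method of Russo and Van Roy [10], which gives $\tilde O(\sqrt T)$ bounds. For ordinary bandits without free observations, Lai [11] proved that the optimal rate is $\log^2T$, and [12] gives finite-time bounds of that order for Bayes-UCB. Sellke and Valiant [13] compare Thompson sampling with the best policy up to a factor of two, but they count mistakes rather than regret. Table I lists the closest results.

**Table I. Comparison with related work.**

| Publ. | Policy | Regret | Condition | Bound |
|---|---|---|---|---|
| [11] | Best | Bayesian | Ordinary bandit | $\Theta(\log^2T)$ |
| [1] | CTS | Fixed environment | Lipschitz | $O((1/p^*)\log(1/p^*))$ |
| [1] | CTS | Bayesian | Lipschitz | $O(mB\sqrt{T\log T/p^*})$ |
| [1] | CTS | Bayesian | TPM | $O(mB\sqrt{T\log T})$ |
| Here | CTS | Bayesian | Lipschitz | $\frac{mB}{4p^*}\log T$ † |
| Here | Best | Bayesian | Lipschitz | $\frac{mB}{8p^*}\log T$ † |
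| Here | CTS | Bayesian | TPM | $\frac{mB}{4}\log\frac{e}{p^*}\log T$ † |

† Exact worst-case leading term when all triggering probabilities are at least $p^*$.

Several of our tools have earlier sources. Measuring time by the posterior variance goes back to Chernoff and Ray [14], and Thompson sampling at a tie is studied in [15]. We use Stein's equation [16]. Our optimal rule resembles information-directed sampling [17], except that the regret is not squared, and its value is a Gaussian expectile loss [18].

## III. Problem Formulation

### A. Base Arm Outcomes

The mean vector $\mu$ is uniform on $[0,1]^m$. Given $\mu$, the outcomes $X_i(t)$ are independent Bernoulli variables with means $\mu_i$. We write $\mathbb P_x$ and $\mathbb E_x$ when $\mu=x$, and $\mathbb P$ and $\mathbb E$ when $\mu$ is random.

### B. Super Arms and the Triggering Process

In round $t$ the learner selects a super arm $S(t)$ from a finite set $\mathcal I$, and a random set $S'(t)\subseteq[m]$ is triggered. As in [3], super arms are arbitrary actions and need not be subsets of $[m]$. Let $p_i^S(x)$ be the probability that $S$ triggers $i$ when $\mu=x$.

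**Assumption 1.** Within a round, arms are triggered one at a time, each at most once. A known randomized rule chooses the next arm, or stops, using only $S(t)$ and the arms and outcomes already revealed in that round.

**Assumption 2.** $p_i^S(x)\ge p^*>0$ for all $i$, $S$ and $x$.

Let $I_i=\mathbb I\{i\in S'(t)\}$. Under $\mathbb P_x$, given the past and $S(t)$, Assumption 1 implies that
$$I_i\text{ is independent of }X_i,\qquad \mathbb E_x[I_iI_j(X_i-x_i)(X_j-x_j)]=0\quad(i\ne j).\tag{1}$$
For the second claim, split according to which of the two arms is triggered later. Also, $p_i^S$ is a polynomial that does not involve $x_i$.

### C. Reward

The reward is a function of $S(t)$, $S'(t)$ and $X(t)$. Its mean $r(S,x)$ is therefore affine in each coordinate of $x$. Let $V(x)=\max_Sr(S,x)$. The next three assumptions, taken from [1], are used only in Theorem 4.

**Assumption 3 (Lipschitz continuity).** $|r(S,x)-r(S,y)|\le B\|x-y\|_1$.

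**Assumption 4 (TPM continuity).** $|r(S,x)-r(S,y)|\le B\sum_ip_i^S(x)|x_i-y_i|$.

**Assumption 5.** $r(S,x)$ is nondecreasing in every $x_i$.

### D. Observation Model

The learner observes $S'(t)$ and the outcomes of the arms in it. A policy maps the history $\mathcal F_{t-1}$ to a distribution on $\mathcal I$. If arm $i$ has produced $k$ ones in $N$ observations before round $t$, put $M_i=N+2$ and $\hat\mu_i=(k+1)/M_i$. We usually omit the index $t$.

By Assumption 1, the posterior density $\pi_t$ is a product of Beta densities with means $\hat\mu_i$ and parameter sums $M_i$. Hence, for every $x$ and every $\mathcal F_{t-1}$-measurable $Y$,
$$\mathbb E[\pi_t(x)Y]=\mathbb E_x[Y],\qquad \mathbb E[r(S,\mu)\mid\mathcal F_{t-1}]=r(S,\hat\mu).\tag{2}$$

### E. Regret

Let $\Delta(t)=V(\mu)-r(S(t),\mu)$ and $\mathrm{BayReg}(T)=\sum_{t\le T}\mathbb E[\Delta(t)]$. Let $\mathrm{BayReg}^*(T)$ be the minimum over all policies, which may know $T$. We study
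$$C^{\rm CTS}=\limsup_{T\to\infty}\frac{\mathrm{BayReg}^{\rm CTS}(T)}{\log T},\qquad C^*=\liminf_{T\to\infty}\frac{\mathrm{BayReg}^*(T)}{\log T}.$$

For fixed $x_{-i}$, the function $x_i\mapsto V(x)$ is convex and piecewise affine. A *kink* is a point with $0<x_i<1$ at which its slope jumps. Define a finite measure $\nu_i$ by
$$\int f\,d\nu_i=\int_{[0,1]^{m-1}}\ \sum_{\text{kinks }x}x_i(1-x_i)\,\mathrm{jump}(x)\,f(x)\;dx_{-i},\tag{3}$$
and let $\nu=\sum_i\int d\nu_i$. At a kink, $p_i^-$ is the smallest value of $p_i^S(x)$ among the super arms that are optimal immediately to its left. Define $p_i^+$ in the same way on the right.

## IV. Networking Applications

### A. Probabilistic Maximum Coverage Bandits

In the word-of-mouth model of [1], the base arms are item–user pairs. Advertised items are always inspected, and the others are inspected with probability $p^*$. Assumptions 1–5 hold with $B=1$.

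### B. Channel Allocation with Background Sensing

The base arms are user–channel pairs, the super arms are matchings, and $r(S,x)=\sum_{i\in S}x_i$. Each unused pair is sensed with probability $p^*$. At every kink the slope jumps from $0$ to $1$, and $(p_i^-,p_i^+)=(p^*,1)$. Since $\int_y^1(2w-1)\,dw=y(1-y)$,
$$\nu=\mathbb E\Big[\sum_{i\in S^*}(2\mu_i-1)\Big],$$
where $S^*$ is the optimal matching. In particular, $\nu$ is at most the number of users.

### C. Cascading and Influence Maximization Bandits

Both problems reveal outcomes sequentially and satisfy Assumptions 4 and 5 [1], [3]. Suppose that each link left unobserved is then probed with probability $p^*$. This preserves those assumptions and gives Assumption 2.

## V. Combinatorial Thompson Sampling and Its Limits

In round $t$, CTS draws $\theta\sim\pi_t$ and selects $\mathrm{Oracle}(\theta)\in\arg\max_Sr(S,\theta)$. The oracle may break ties by any fixed measurable rule. Assumptions 1 and 2 are in force from here on.

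Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Our bounds involve two symmetric functions:
$$L(p,q)=\int_0^1\frac{du}{up+(1-u)q}=\frac{\log q-\log p}{q-p},$$
$$J(p,q)=\frac12\min_{b\in\mathbb R}\mathbb E\Big[\frac{(Z-b)_+^2}{p}+\frac{(b-Z)_+^2}{q}\Big].$$
Note that $L(p,p)=1/p$ and
$$\frac1{2\max\{p,q\}}\le J(p,q)\le\frac1{2\min\{p,q\}}.\tag{4}$$

### A. Impossibility of Bounded Bayesian Regret

**Theorem 1.** *We have $C^*\ge\nu/2$, and some policy has $\mathrm{BayReg}(T)\le(\nu/(2p^*)+o(1))\log T$. Moreover, $\nu>0$ unless one super arm is optimal for every mean vector.*

Thus no policy has a Bayesian counterpart of the horizon-free guarantee in [1, Theorem 4].

### B. Bayesian Regret of CTS

**Theorem 2.** *For every instance,*
$$C^{\rm CTS}\le\sum_{i=1}^m\int L(p_i^-,p_i^+)\,d\nu_i.$$

The theorem needs no monotonicity, no minimum gap and no uniqueness of the optimal super arm.

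### C. A Lower Bound for Every Policy

Let $\lambda_t(S)=\mathbb E[V(\mu)-r(S,\mu)\mid\mathcal F_{t-1}]$.

**Theorem 3.** *If exactly two super arms are optimal at $\nu_i$-almost every point, then*
$$C^*\ge\int J(p_i^-,p_i^+)\,d\nu_i.$$
*If in addition $m=1$, then this bound and Theorem 2 hold with equality, and both coefficients are limits. In that case $C^*$ is attained by selecting, in each round, a super arm that minimizes $\lambda_t(S)/p_1^S$.*

We show in Section VIII that $J<L$ everywhere. So CTS is strictly suboptimal in every nontrivial one-arm instance covered by the theorem. For channel allocation, Theorems 2 and 3 give
$$\frac{\nu}{m}J(p^*,1)\le C^*\le C^{\rm CTS}\le\nu\,\frac{\log(1/p^*)}{1-p^*}.$$
By (14) below, both ends are of order $\log(1/p^*)$ as $p^*\to0$.

### D. Best Possible Bounds under Lipschitz and TPM Continuity

**Theorem 4.** *Fix $m$, $B$ and $p^*$.*

*(a) Over all instances that satisfy Assumptions 3 and 5,*
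$$\sup C^{\rm CTS}=\frac{mB}{4p^*},\qquad\sup C^*=\frac{mB}{8p^*}.$$

*(b) Let $\ell=\log(e/p^*)$. Over all instances that satisfy Assumptions 4 and 5,*
$$\sup C^{\rm CTS}=\frac{mB}4\,\ell,\qquad\sup C^*\ge\frac{mB}4\max\Big\{\frac\ell2,\ \ell-\frac32\log\ell-c_0\Big\},$$
*where $c_0$ is an absolute constant.*

Parts (a) and (b) give the best possible leading terms for Theorems 2 and 3 of [1] in our setting. They also confirm, for Bayesian regret, the suggestion made in [1]. CTS has logarithmic dependence on $1/p^*$ under TPM continuity, whereas no policy can guarantee this under Lipschitz continuity alone.

## VI. Proof of Theorem 1

### A. Facts and Lemmas

**Lemma 1.** *Let $\hat\mu^{(n)}$ be the posterior mean after exactly $n$ observations of every arm. Then $\mathbb E[V(\mu)-V(\hat\mu^{(n)})]=(\nu+o(1))/(2n)$.*

*Proof.* The pairs $(\mu_i,\hat\mu_i^{(n)})$ are independent, and $\hat\mu_i^{(n)}$ is uniform on $\{1,\dots,n+1\}/(n+2)$. Let
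$$D_n(y)=\mathbb E(\mu_i-y)_+-\mathbb E(\hat\mu_i^{(n)}-y)_+.$$
Direct summation gives $D_n(y)=y(1-y)/(2n+2)$ at multiples of $1/(n+2)$. Between these points $D_n''=1$, so the formula holds on $[0,1]$ up to $O(n^{-2})$.

Replace $\mu_i$ by $\hat\mu_i^{(n)}$ one coordinate at a time. Both have mean $1/2$. So, given the other coordinates $x_{-i}$, the $i$th replacement lowers the expectation of $V$ by $w_i(x_{-i})/(2n+2)+O(n^{-2})$, where
$$w_i=\sum_{\rm kinks}x_i(1-x_i)\,\mathrm{jump}(x)=V|_{x_i=0}+V|_{x_i=1}-2\int_0^1V\,dx_i.$$
The last expression is continuous in $x_{-i}$, and the law of the other coordinates tends to the uniform law. Hence $\mathbb E[w_i]\to\int d\nu_i$. ∎

### B. Main Part of the Proof

A learner that sees all outcomes of the first $t-1$ rounds earns at most $\mathbb E[V(\hat\mu^{(t-1)})]$ in round $t$. Lemma 1 then gives $C^*\ge\nu/2$.

For the upper bound, let $n=\lfloor(p^*(t-1)-t^{2/3})_+\rfloor$. In round $t$, select $\mathrm{Oracle}(\hat\mu^{(n)})$, computed from the first $n$ observations of each arm, if these are available. By Azuma's inequality, the probabilities that they are unavailable are summable. By Assumption 1, observed outcomes can be generated on demand from $m$ independent sequences. Hence Lemma 1 applies and gives regret $(\nu+o(1))/(2p^*t)$ in round $t$.

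Finally, suppose $\nu=0$. Then every $w_i$ vanishes, so $V$ is affine in each coordinate and is a polynomial. It equals some $r(S,\cdot)$ on a set of positive measure, and therefore everywhere. ∎

## VII. Proof of Theorem 2

We first write the regret of CTS as an integral over ties. We then determine how the posterior behaves at a tie under an arbitrary policy.

### A. Preliminaries

Let $\Gamma$ be the set of $x\in(0,1)^m$ with the following property. Near $x$ we have $V=\max\{r^+,r^-\}$ for two reward functions whose difference $g=r^+-r^-$ satisfies $g(x)=0$ and $\nabla g(x)\neq0$. This set is a smooth hypersurface. A *patch* is a relatively open part of $\Gamma$ on which one ordered pair $(r^+,r^-)$ works. Let $\omega$ be surface measure on $\Gamma$ divided by $|\nabla g|$, where surface measure means counting measure if $m=1$.

For $x$ in a patch, define
$$a_i=\partial_ig(x),\qquad v_i=x_i(1-x_i),\qquad c_i=v_ia_i^2,\qquad e_i=\hat\mu_i-x_i,$$
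$$\bar p_i=\sum_S\mathbb P(S(t)=S\mid\mathcal F_{t-1})\,p_i^S(x),$$
$$s_t^2=\sum_i\frac{c_i}{M_i},\qquad d_t=\frac1{s_t^2}\sum_i\frac{c_i\bar p_i}{M_i^2},\qquad z_t=\frac{g(\hat\mu)}{s_t},\qquad u_t=\Phi(z_t).$$
To leading order, $s_t^2$ is the posterior variance of $g(\mu)$, $d_t$ is its expected relative decrease in round $t$, and $u_t$ is the posterior probability that $g(\mu)>0$.

We write $Y_t=\mathcal O(t^{-\gamma})$ if $\|Y_t\|_{L^k(\mathbb P_x)}\le C_kt^{-\gamma}$ for every finite $k$, uniformly over policies and over the $x$ under consideration. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation.

By Azuma's inequality, $M_i\ge p^*t/2$ except with exponentially small probability. By (1), $M_ie_i+2x_i-1$ is a martingale with bounded increments. Therefore, uniformly over $x\in[0,1]^m$,
$$1/M_i=\mathcal O(t^{-1}),\qquad e_i=\mathcal O(t^{-1/2}).\tag{5}$$
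Since $M_i\le t+1$ and $d_t\le\max_i1/M_i$, on compact subsets of a patch we also have
$$1/s_t=\mathcal O(t^{1/2}),\qquad d_t=\mathcal O(t^{-1}),\qquad z_t=a\cdot e/s_t+\mathcal O(t^{-1/2})=\mathcal O(1).\tag{6}$$

### B. Facts and Lemmas

In the first two facts, $\pi$ is a Beta density with mean $\hat\mu$ and parameter sum $M$. They follow from differentiation and from Stirling's formula, respectively.

**Fact 1.** $\int_y^1(w-\hat\mu)\pi(w)\,dw=y(1-y)\pi(y)/M$.

**Fact 2.** Let $\theta\sim\pi$, $M\to\infty$ and $\hat\mu\to x\in(0,1)$. The density of $(\theta-\hat\mu)\sqrt{M/(x(1-x))}$ tends to $\phi$ uniformly on compact sets, and its second moment tends to $1$.

**Fact 3** ([16, Lemma 2.4]). If $f$ is smooth with bounded derivative, then $W''(z)-zW'(z)=f(z)-\mathbb Ef(Z)$ has a solution with $W'$, $W''$ and $W'''$ bounded.

**Lemma 2.** *The measure $\nu_i$ is carried by $\Gamma$ and equals $c_i\omega$. Up to order, $p_i^\pm$ is $\nu_i$-almost everywhere the minimum of $p_i^S(x)$ over the super arms with reward function $r^\pm$.*

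*Proof.* Write $r(S,x)=\alpha_S+\beta_Sx_i$, where $\alpha_S$ and $\beta_S$ are polynomials in $x_{-i}$. Consider all polynomials of the forms
$$\alpha_S-\alpha_U,\qquad\beta_S-\beta_U,\qquad(\alpha_S-\alpha_U)(\beta_R-\beta_U)-(\alpha_R-\alpha_U)(\beta_S-\beta_U).$$
For almost every $x_{-i}$, each of them vanishes at $x_{-i}$ only if it vanishes identically. On such a line, distinct reward functions have distinct restrictions.

Take a kink $x$ on this line, with pieces $r^-$ and $r^+$. If another reward function $r=\alpha+\beta x_i$ is optimal at $x$, then the corresponding polynomial of the third form vanishes. So $r-r^-=\gamma\,(r^+-r^-)$ near $x$, with $\gamma=(\beta-\beta^-)/(\beta^+-\beta^-)$. Either $\gamma$ is identically $0$ or $1$, or it lies in $(0,1)$ near $x$. Hence $V=\max\{r^+,r^-\}$ near $x$, and $x\in\Gamma$.

Conversely, every point of $\Gamma$ with $a_i\ne0$ is a kink with jump $|a_i|$. On $\Gamma$ we have $dx_{-i}=|a_i|\,d\omega$, so (3) gives $\nu_i=c_i\omega$. ∎

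From now on, $p_i^\pm$ denotes the minimum in Lemma 2. It is continuous on each patch.

**Lemma 3.** *Under CTS, $\mathbb E[\Delta(t)]=\int_\Gamma\mathbb E_x[s_t^2]\,\omega(dx)+o(1/t)$.*

*Proof.* Let $S^*=\mathrm{Oracle}(\mu)$. Given $\mathcal F_{t-1}$, the vectors $\mu$ and $\theta$ are independent and identically distributed. With (2), this gives
$$\mathbb E[\Delta(t)]=\mathbb E[r(S^*,\mu)-r(S^*,\hat\mu)].$$
Put $e=\hat\mu-\mu$, and let $H_{ij}(y)$ be $\partial_i\partial_jr(S,y)$ evaluated at $S=\mathrm{Oracle}(y)$. Almost surely $V=r(S^*,\cdot)$ near $\mu$. Taylor's formula and (5) give
$$\mathbb E[\Delta(t)]=-\sum_i\mathbb E[\partial_iV(\mu)e_i]-\sum_{i<j}\mathbb E[H_{ij}(\mu)e_ie_j]+O(t^{-3/2}).$$

The posterior is a product, so $\mathbb E[H_{ij}(\hat\mu)e_ie_j]=0$. The function $H_{ij}$ is bounded and almost everywhere continuous, so $H_{ij}(\mu)-H_{ij}(\hat\mu)\to0$ in $L^2$. Thus the second sum is $o(1/t)$.

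Along each line in direction $i$, the function $\partial_iV$ is a constant plus a sum of steps. Applying Fact 1 to each step yields
$$-\mathbb E[\partial_iV(\mu)e_i\mid\mathcal F_{t-1}]=\frac1{M_i}\int\pi_t\,d\nu_i.$$
Take expectations, and use (2) and Lemma 2. ∎

The next lemma is the uniformity property described in the introduction.

**Lemma 4.** *Let $U$ be a patch, and let $F$ be continuous with compact support in $U\times[0,1]$. Uniformly over all policies,*
$$\frac1{\log T}\sum_{t\le T}\int\mathbb E_x[d_tF(x,u_t)]\,\omega(dx)\ \longrightarrow\ \int\!\!\int_0^1F(x,u)\,du\,\omega(dx).$$

*Proof.* We have $\mathbb E_x[d_t]=O(1/t)$. By uniform approximation, it suffices to treat $F=\chi(x)u^k$ with $\chi\in C_c^1(U)$. Take $W$ from Fact 3 for $f=\Phi^k$. Let $\delta$ denote the increment in round $t$, and let $\mathbb E_t=\mathbb E_x[\,\cdot\mid\mathcal F_{t-1}]$.

*1) One round.* We have $\delta\hat\mu_i=I_i(X_i-x_i-e_i)/(M_i+1)$. For $G=g(\hat\mu)$, equations (1) and (5) give $\delta G=\mathcal O(t^{-1})$ and
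$$\mathbb E_t[\delta G]=-\sum_i\frac{a_i\bar p_ie_i}{M_i}+\mathcal O(t^{-2}),\qquad\mathbb E_t[(\delta G)^2]=s_t^2d_t+\mathcal O(t^{-5/2}).$$
Put
$$\eta=1-\frac{s_{t+1}^2}{s_t^2}=\frac1{s_t^2}\sum_i\frac{c_iI_i}{M_i(M_i+1)}\in[0,\tfrac13].$$
Then $\eta=\mathcal O(t^{-1})$ and $\mathbb E_t[\eta]=d_t+\mathcal O(t^{-2})$. Summing $-\log(1-\eta)$ over the rounds gives
$$\sum_{t\le T}\mathbb E_x[d_t]=\mathbb E_x\Big[\log\frac{s_1^2}{s_{T+1}^2}\Big]+O(1)=\log T+O(1).\tag{7}$$
Since $z_{t+1}=(z_t+\delta G/s_t)(1-\eta)^{-1/2}$, we have
$$\delta z=\delta G/s_t+z_t\eta/2+\mathcal O(t^{-3/2}).$$
In particular, $|\delta z|^3=\mathcal O(t^{-3/2})$ and $\mathbb E_t[(\delta z)^2]=d_t+\mathcal O(t^{-3/2})$.

*2) Splitting the drift.* Define
$$\xi_i=\frac{v_ia_i}{s_tM_i}\Big(\frac{\bar p_i}{M_i}-d_t\Big)=\mathcal O(t^{-3/2}).$$
The definition of $d_t$ gives $a\cdot\xi=0$, so $\xi$ is tangent to $\Gamma$. Also $\partial_i\log\pi_t(x)=(M_ie_i+2x_i-1)/v_i$. Using (6),
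$$\frac1{s_t}\sum_i\frac{a_i\bar p_ie_i}{M_i}=d_tz_t+\xi\cdot\nabla\log\pi_t(x)+\mathcal O(t^{-3/2}).$$
Therefore $\mathbb E_t[\delta z]=-d_tz_t/2-\xi\cdot\nabla\log\pi_t(x)+\mathcal O(t^{-3/2})$. Taylor's formula for $W$ now gives
$$\mathbb E_t[\delta W(z)]=\frac{d_t}2\big(f(z_t)-\mathbb Ef(Z)\big)-W'(z_t)\,\xi\cdot\nabla\log\pi_t(x)+\mathcal O(t^{-3/2}).\tag{8}$$

*3) Removing the tangential term.* For a fixed history, $Q(x)=\chi(x)W'(z_t)\xi$ is a compactly supported $C^1$ tangent field on $U$. By (2) and integration by parts on $\Gamma$,
$$\int\mathbb E_x[Q\cdot\nabla\log\pi_t]\,d\omega=\mathbb E\int Q\cdot\nabla\pi_t\,d\omega=-\int\mathbb E_x[\mathrm{div}_\omega Q]\,d\omega.$$
Here $\mathrm{div}_\omega$ is the divergence with respect to $\omega$. On the support of $\chi$, it is bounded by a constant times the size of $Q$ and its first derivatives.

With the history fixed, $G$ and $M_i$ do not depend on $x$, while $a_i$, $v_i$, $c_i$ and $\bar p_i$ have bounded derivatives. Hence $\nabla_x\log s_t$ and $\nabla_xz_t$ are $\mathcal O(1)$, $\nabla_xd_t=\mathcal O(t^{-1})$, and $\nabla_x\xi=\mathcal O(t^{-3/2})$. So the last integral is $O(t^{-3/2})$.

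*4) Summation.* Take expectations in (8), integrate against $\chi\,d\omega$, and sum over $t\le T$. The left side telescopes to $O(1)$, because $W$ is Lipschitz and $z_t=\mathcal O(1)$. The errors are summable. Thus
$$\sum_{t\le T}\int\chi\,\mathbb E_x\big[d_t\big(f(z_t)-\mathbb Ef(Z)\big)\big]\,d\omega=O(1).$$
Since $\mathbb Ef(Z)=\int_0^1u^k\,du$, equation (7) completes the proof. ∎

### C. Main Part of the Proof

Run CTS under $\mathbb P_x$ with $x\in\Gamma$. With probability tending to one, $\theta$ lies in a neighborhood where $V=\max\{r^+,r^-\}$. There the oracle almost surely returns a super arm with reward function $r^+$ if $g(\theta)>0$, and $r^-$ otherwise.

We have $g(\theta)/s_t=z_t+a\cdot(\theta-\hat\mu)/s_t+o_P(1)$. By Fact 2 and the independence of the coordinates of $\theta$, the conditional law of the middle term tends to that of $Z$. So the conditional probability that $g(\theta)>0$ is $u_t+o_P(1)$, and
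$$\bar p_i\ge u_tp_i^++(1-u_t)p_i^--o_P(1).\tag{9}$$
The Cauchy–Schwarz inequality gives $s_t^4\le\big(\sum_ic_i\bar p_i/M_i^2\big)\big(\sum_ic_i/\bar p_i\big)$, that is,
$$s_t^2\le d_t\sum_i\frac{c_i}{\bar p_i}.\tag{10}$$

Let $F(x,u)=\sum_ic_i/(up_i^++(1-u)p_i^-)$. All denominators are at least $p^*$, so (6), (9) and (10) imply
$$\mathbb E_x[s_t^2]\le\mathbb E_x[d_tF(x,u_t)]+o(1/t).$$
Let $\chi\ge0$ be continuous with compact support in a patch. Dominated convergence and Lemmas 2 and 4 give
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\int\chi\,\mathbb E_x[s_t^2]\,d\omega\le\sum_i\int\chi\,L(p_i^-,p_i^+)\,d\nu_i.$$
Sum this over a partition of unity on $\Gamma$. This is allowed because, by (5), $t\,\mathbb E_x[s_t^2]$ is at most a constant times $\sum_ic_i$, which is $\omega$-integrable. Lemma 3 finishes the proof. ∎

## VIII. Proof of Theorem 3

### A. Preliminaries

First let $m=1$, and drop the index $i$. Each $p^S$ is then a constant. We may assume that there is a kink, since otherwise all claims are trivial. At a kink $x$, let $a_x$ be the jump, and let $S^-$ and $S^+$ be the optimal super arms on its left and right. Here $d_t=\bar p/M$ and $z_t=(\hat\mu-x)/\sigma$, where $\sigma^2=x(1-x)/M$. Define
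$$\Pi_t=\sum_{\text{kinks }y}\pi_t(y),\qquad Y_t=\frac M{\Pi_t}\min_S\frac{\lambda_t(S)}{p^S},$$
$$h(z)=\frac{\mathbb E(Z-z)_+}{\phi(z)}=\int_0^\infty we^{-zw-w^2/2}\,dw,\qquad f_x(z)=\min\Big\{\frac{h(z)}{p^+},\frac{h(-z)}{p^-}\Big\}.$$
The function $h$ decreases strictly from $\infty$ to $0$. So $f_x$ is continuous and vanishes at $\pm\infty$, and its two branches cross exactly once. It follows that
$$\mathbb Ef_x(Z)=\min_b\Big[\int_b^\infty\frac{\mathbb E(Z-z)_+}{p^+}dz+\int_{-\infty}^b\frac{\mathbb E(z-Z)_+}{p^-}dz\Big]=J(p^-,p^+).\tag{11}$$

### B. Facts and Lemmas

**Lemma 5.** *$Y_t$ is bounded by a constant. For each kink $x$, under $\mathbb P_x$ and uniformly over policies, $Y_t=x(1-x)a_xf_x(z_t)+o_P(1)$.*

*Proof.* Let $A_y^+$ and $A_y^-$ be the posterior means of $(\mu-y)_+$ and $(y-\mu)_+$. Let $q$ be the posterior probability that $\mu>y$. By Fact 1,
$$\min\{A_y^+,A_y^-\}\le(1-q)A_y^++qA_y^-=y(1-y)\pi_t(y)/M.\tag{12}$$
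By (2),
$$\min_S\lambda_t(S)=\mathbb E[V(\mu)\mid\mathcal F_{t-1}]-V(\hat\mu)=\sum_ya_y\min\{A_y^+,A_y^-\}.$$
Together with (12) and $p^S\ge p^*$, this bounds $Y_t$.

Under $\mathbb P_x$, Fact 2 and (5)–(6) show that, up to $o_P(1)$ errors,
$$\sigma\pi_t(x)=\phi(z_t),\qquad A_x^-/\sigma=\phi(z_t)h(z_t),\qquad A_x^+/\sigma=\phi(z_t)h(-z_t).$$
The posterior is unimodal and concentrates at $x$. Hence $\pi_t(y)=o_P(1)$ at every other kink, and $\Pi_t/\pi_t(x)\to1$. Now
$$\lambda_t(S^+)=\sum_{y\le x}a_yA_y^-+\sum_{y>x}a_yA_y^+.$$
When $\hat\mu$ is close to $x$, each term with $y\ne x$ involves the smaller of $A_y^\pm$, so it is $o_P(1/M)$ by (12). The same argument applies to $S^-$. Therefore
$$M\lambda_t(S^\pm)/\Pi_t=x(1-x)a_xh(\pm z_t)+o_P(1).$$
Every other super arm is suboptimal at $x$, so for it $M\lambda_t(S)/\Pi_t\to\infty$ in probability. These estimates use only (5)–(6), so they are uniform over policies. ∎

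### C. Main Part of the Proof

For every policy, (2) gives
$$\mathbb E[\Delta(t)]=\mathbb E[\lambda_t(S(t))]\ge\mathbb E\Big[\Pi_tY_t\frac{p^{S(t)}}M\Big]=\sum_{\text{kinks }x}\mathbb E_x[d_tY_t].\tag{13}$$
Equality holds for a policy that minimizes $\lambda_t(S)/p^S$. By Lemmas 4 and 5 and (11), the right side sums over $t\le T$ to
$$\Big(\sum_xx(1-x)a_xJ(p^-,p^+)+o(1)\Big)\log T,$$
uniformly over policies. This proves the claims about $C^*$ for $m=1$.

For CTS, (10) is an equality when $m=1$. Also, (9) is an equality up to $o_P(1)$, because only two super arms are optimal at each kink. So the proof of Theorem 2 gives the exact limit.

For general $m$, reveal $\mu_{-i}$ to the learner. By Assumption 1, the pair $(I_i,I_iX_i)$ is then sufficient for $\mu_i$ in each round, and the rest of the feedback can be simulated from it. The learner thus faces a one-arm instance, which satisfies the hypothesis for almost every $\mu_{-i}$. The case $m=1$ and Fatou's lemma give the bound. ∎

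To see that $J<L$, note the identity $\Phi(z)h(z)+(1-\Phi(z))h(-z)=1$. It gives
$$f_x(z)\le\frac1{\Phi(z)p^++(1-\Phi(z))p^-},$$
with strict inequality except where the branches of $f_x$ cross. Now integrate against $\phi$.

## IX. Proof of Theorem 4

### A. Upper Bounds

In both parts, the slopes of $V$ along a coordinate line lie in $[0,B]$, so the jumps sum to at most $B$. Hence $\nu\le mB/4$. Since $L\le1/p^*$, Theorems 1 and 2 give the upper bounds in (a).

For (b), consider a kink with slopes $\beta^-<\beta^+$. Assumptions 2 and 4 give $p_i^\pm\ge\max\{p^*,\beta^\pm/B\}$. The integral form of $L$ then yields
$$(\beta^+-\beta^-)L(p_i^-,p_i^+)\le\int_{\beta^-}^{\beta^+}\frac{d\beta}{\max\{p^*,\beta/B\}}.$$
By convexity, the slope intervals of different kinks on a line do not overlap. The sum over kinks is therefore at most the integral over $[0,B]$, which equals $B\ell$. Theorem 2 and $x_i(1-x_i)\le1/4$ give $C^{\rm CTS}\le mB\ell/4$.

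### B. Lower Bounds

It suffices to take $m=1$. Indeed, combine $m$ independent copies of a one-arm instance by selecting one super arm in each copy and adding the rewards. This preserves the assumptions. CTS acts separately on the copies, and no copy carries information about another. So both the regret of CTS and the optimal regret are multiplied by $m$.

*1) Part (a).* We rescale the reward by $1/p^*$, as in [3]. Take two super arms, each of which triggers the arm with probability $p^*$. Their rewards are $0$ and $B(IX/p^*-1/2)$. There is one kink, at $1/2$, with jump $B$. Theorem 3 gives $C^{\rm CTS}=B/(4p^*)$ and $C^*=B/(8p^*)$.

*2) Part (b).* Choose $0=q_0<q_1<\dots<q_k=1$ with $q_1=p^*$, and choose $0<y_1<\dots<y_k<1$. Super arm $j\in\{0,\dots,k\}$ triggers the arm with probability $\max\{p^*,q_j\}$. Its reward is $0$ for $j=0$, and $BIX-B\sum_{l=1}^j(q_l-q_{l-1})y_l$ otherwise. Then
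$$r(j,x)=B\sum_{l=1}^j(q_l-q_{l-1})(x-y_l)$$
has slope $Bq_j$, so Assumptions 4 and 5 hold. Exactly the super arms $j-1$ and $j$ are optimal at $y_j$. Apply Theorem 3 and then let all $y_j\to1/2$. We obtain
$$C^{\rm CTS}\to\frac B4\Big(1+\sum_{j=2}^k\log\frac{q_j}{q_{j-1}}\Big)=\frac B4\,\ell,$$
$$C^*\to\frac B4\Big(\frac12+\sum_{j=2}^k(q_j-q_{j-1})J(q_{j-1},q_j)\Big).$$

By (4), the last bracket tends to $\ell/2$ as the partition of $[p^*,1]$ is refined. For the coarsest partition it equals $\frac12+(1-p^*)J(p^*,1)$, which is at least $J(p^*,1)$ by (4). It remains to show that
$$J(p^*,1)\ge\ell-\tfrac32\log\ell-c_0.\tag{14}$$

Since $p^*\le1$, the minimizing $b$ in $J(p^*,1)$ is nonnegative. Jensen's inequality gives $\mathbb E(b-Z)_+^2\ge b^2$. Also, for an absolute constant $c>0$,
$$\mathbb E(Z-b)_+^2=\phi(b)\int_0^\infty w^2e^{-bw-w^2/2}\,dw\ge c\,e^{-b^2/2}(1+b)^{-3}.$$
Put $y=b^2/2$. If $y\ge\ell$, then (14) is immediate. Otherwise $(1+b)^3=O(\ell^{3/2})$, and for a suitable absolute $c_0>0$,
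$$J(p^*,1)\ge y+\exp\big(\ell-y-\tfrac32\log\ell-c_0\big).$$
The inequality $e^w\ge w$ gives (14). ∎

## X. Conclusion

For Bernoulli CMAB-PTA with strictly positive triggering probabilities, we proved (i) that the optimal Bayesian regret has order $\log T$ in every nontrivial instance, (ii) an instance-dependent bound for CTS, (iii) a lower bound for all policies that is exact for one base arm, and (iv) the exact worst-case coefficients of CTS under Lipschitz and TPM continuity. The results are asymptotic, and their $o(\log T)$ terms depend on the instance. Under TPM continuity we have not found the exact worst-case coefficient of the best policy. Theorem 4 determines it within a factor of two, and within a factor tending to one as $p^*\to0$.
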